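# The Exact Price of $\ell_p$ Geometry in Stochastic Proximal Linesearch

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, how the oracle complexity of high-dimensional stochastic nonconvex composite optimization depends on $\ell_p$ geometry for $1\le p\le2$. Put $\kappa=\min\{p/(p-1),\,2+\log d\}$. We give proximal methods that find an $\varepsilon$-stationary point with leading complexity $\mathcal O(\kappa L\Delta\sigma^2\varepsilon^{-4})$ using minibatches and $\mathcal O(\kappa L\Delta\sigma\varepsilon^{-3})$ using variance reduction. They do not know the smoothness $L$, the initial gap $\Delta$ or the noise level $\sigma$. They need only coordinatewise second moments, and they allow $p=1$ and nonconvex regularizers. We prove matching lower bounds, including the factor $\kappa$, for all randomized algorithms in polynomially large dimension. The $\varepsilon^{-3}$ lower bound holds even when every sample is smooth, the noise is bounded, function values are observed and samples can be reused freely.

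## 1 Introduction

The subject of this paper is the problem

$$\min_{x\in\mathbb R^d}\ \Phi(x):=f(x)+r(x),\qquad f(x)=\mathbb E[F(x,\xi)],\tag{1}$$

with $f$ smooth in the $\ell_p$ norm and $r$ proper and lower semicontinuous. Neither function has to be convex. Stationarity is measured in the dual norm $\ell_{p^*}$.

Linesearch with common random numbers compares sampled objective values on a shared batch, so that the stepsize need not be tuned (Vaswani et al., 2019; Wang et al., 2025). Anonymous (2026), the starting point of this work, extends the approach to $1<p\le2$ with convex $r$ and adds SPIDER variance reduction (Fang et al., 2018). Assuming that every sample is $L$-smooth, that paper proves complexities $\mathcal O(\varepsilon^{-4})$ and $\mathcal O(\varepsilon^{-3}\sqrt{\log(1/\varepsilon)})$. The constant in the second bound is exponential in $L^2$. Near $p=1$, the two bounds carry factors $(\log d)^2$ and $(\log d)^{3/2}$.

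In Euclidean geometry, the order $\varepsilon^{-3}$ is attainable without knowing $L$ (Lan et al., 2024; Jiang et al., 2024; Marumo & Takeda, 2026). For $r\equiv0$, Jiang (2026) recovers the tuned complexity without any problem constants, up to a factor depending on $|\log\Delta|$. The sharpest non-Euclidean bounds use known constants. Xie et al. (2025) obtain one factor $\log d$ for $p=1$. Sokolov et al. (2026) obtain the minibatch bound $\widetilde{\mathcal O}(\kappa L\Delta\sigma^2\varepsilon^{-4})$ under light tails.

The exponents $4$ and $3$ are optimal in Euclidean geometry under bounded variance and mean-squared smoothness, respectively (Arjevani et al., 2023). Jin (2026) proves the first lower bound with bounded noise, and Peng et al. (2026) settle Euclidean finite sums with individually smooth components. Xie et al. (2025) give $\ell_\infty$ lower bounds for zero-respecting algorithms. To our knowledge, no earlier lower bound shows that a factor $\log d$ or $p^*$ must multiply the leading term. Such a factor is needed to estimate one gradient, but it might have been paid only once.

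We show that it must be paid throughout, and that adapting to unknown constants adds nothing to the leading order. The table gives the orders at or near $p=1$ for fixed $L,\Delta,\sigma$, with $e$ denoting the gradient noise.

| Result | Uses constants | $\sigma^2$ bounds | Minibatch | Variance-reduced |
|---|---|---|---|---|
| Anonymous (2026) | no | $\mathbb E\max_ie_i^2$ | $\varepsilon^{-4}\log^2d$ | $\varepsilon^{-3}(\log d)^{3/2}\sqrt{\log(\varepsilon^{-2}\log d)}$ |
| Xie et al. (2025) | yes | $\mathbb E\max_ie_i^2$ | $\varepsilon^{-4}\log d$ | $\varepsilon^{-3}\log d$ |
| Theorems 1–2 | no | $\max_i\mathbb Ee_i^2$ | $\varepsilon^{-4}\log d$ | $\varepsilon^{-3}\log d$ |
| Theorem 3 (lower bound) | allowed | $\max_ie_i^2$ surely | $\varepsilon^{-4}\log d$ | $\varepsilon^{-3}\log d$ |

Our contributions are the following.

- **Oracle complexity.** For all $1\le p\le2$, the leading terms of our upper bounds are linear in $\kappa$, $L$ and $\Delta$, with no further logarithms. The coordinatewise noise level can be smaller than the usual one by a factor $\sqrt d$, so the bounds also improve on the tuned results above.
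- **Optimality in the geometry.** Both leading terms are optimal jointly in $p,d,L,\Delta,\sigma,\varepsilon$ in the regime of Corollary 1. The variance-reduced lower bound holds within the assumptions of Anonymous (2026), with $r\equiv0$.

**Organization.** Section 2 fixes the model. Sections 3 and 4 give the two methods, Section 5 the lower bounds, and Section 6 special cases and the computation of steps. The proofs are in the appendices.

## 2 Preliminaries

Let $1\le p\le2$ and $1/p+1/p^*=1$. We abbreviate $\|\cdot\|_p$ to $\|\cdot\|$ and $\|\cdot\|_{p^*}$ to $\|\cdot\|_*$, write $\operatorname{dist}_*$ for distance in the latter norm, and set

$$\kappa:=\min\{p^*,\,2+\log d\}.$$

The symbol $\partial$ is the limiting subdifferential, so $\partial\Phi=\nabla f+\partial r$. An output is *$\varepsilon$-stationary* if $\mathbb E\operatorname{dist}_*^2(0,\partial\Phi(x_{\rm out}))\le\varepsilon^2$.

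Let $\xi^1,\xi^2,\dots$ be independent copies of $\xi$. An *oracle call* chooses a point $x$ and an index $i$, and receives $F(x,\xi^i)$ and its gradient $G(x,\xi^i)$. Choices may be adaptive and indices may be repeated. Samples are accessible only through these calls.

For a random vector $Y$, define

$$\nu(Y):=\big\|\big(\sqrt{\operatorname{Var}Y_1},\dots,\sqrt{\operatorname{Var}Y_d}\big)\big\|_*.$$

The triangle inequality in $\ell_{p^*/2}$ gives $\nu(Y)^2\le\mathbb E\|Y-a\|_*^2$ for every fixed $a$. Minkowski's and Hölder's inequalities give

$$\operatorname{Var}\langle Y,h\rangle\le\nu(Y)^2\|h\|^2.\tag{2}$$

Let $X$ be the convex hull of $\operatorname{dom}r$, and let $L,\sigma,\Delta>0$.

**Assumption 1 (Oracle and population smoothness).** The functions $f$ and, almost surely, $F(\cdot,\xi)$ are continuously differentiable on an open set containing $X$. For $x,y\in X$,

$$\mathbb EG(x,\xi)=\nabla f(x),\qquad \nu(G(x,\xi))\le\sigma,\qquad\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|.$$

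**Assumption 2 (Initial gap).** The point $x_0$ is deterministic and $\Phi(x_0)-\inf\Phi\le\Delta$.

**Assumption 3 (Gradient differences; used only for variance reduction).** For $x,y\in X$, $\ \nu(G(x,\xi)-G(y,\xi))\le L\|x-y\|$.

The hypotheses of Anonymous (2026) imply all three, with the same constants.

We estimate vectors by the classical median of means (Nemirovski & Yudin, 1983), applied to each coordinate. For an integer $m\ge1$, let $\operatorname{Est}_m[Y]$ be the coordinatewise median of $2\lceil\kappa\rceil-1$ averages, each of $60m$ fresh copies of $Y$. It uses $c_\kappa m$ copies, where $c_\kappa:=60(2\lceil\kappa\rceil-1)\le150\kappa$. Lemma 1 in Appendix A shows that

$$\mathbb E\|\operatorname{Est}_m[Y]-\mathbb EY\|_*^2\le\nu(Y)^2/m.\tag{3}$$

Given $x\in\operatorname{dom}r$, a vector $g$ and a radius $\eta>0$, a *proximal step* is a displacement $z$ and a witness $y\in\operatorname{dom}r$ such that $\|z\|\le\eta$, $\|y-x\|\le\eta$ and

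$$\mu:=\frac{r(x)-r(x+z)-\langle g,z\rangle}{\eta}\ge0,\qquad\operatorname{dist}_*(0,g+\partial r(y))\le2\mu.\tag{4}$$

Lemma 2 obtains such a step by minimizing the linearized objective over a ball, a subproblem also used by Xie et al. (2025). We fix a measurable selection. A step costs no oracle calls.

## 3 Run-Level Proximal Linesearch with Minibatch Sampling

Our linesearch treats a whole run of proximal steps as one trial. A run has three parameters: a path length $D$, a radius $\eta$ and a batch parameter $B$. Its residual is expected to be of order $\Delta/D+\sigma/B+L\eta$. The method computes an observable score for each term and adjusts the parameter with the largest score.

A run is divided into epochs of $Q$ steps, and $\bar k:=Q\lfloor k/Q\rfloor$ is the start of the epoch containing $k$. The gradient estimate is $v_k=a_k+w_k$, where $a_k=a_{\bar k}$ estimates $\nabla f(x_{\bar k})$ and $w_k$ estimates $\nabla f(x_k)-\nabla f(x_{\bar k})$. The minibatch method, RPL-MB, takes

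$$Q=1,\qquad a_k=\operatorname{Est}_{B^2}[G(x_k,\xi)],\qquad w_k=0.\tag{5}$$

**Algorithm 1: Run-level proximal linesearch (RPL)**

*Input:* $x_0$, an initial radius $s>0$ and a budget $N\ge2$.

Set $R=\lceil\log_2N\rceil$, $m=\lfloor N/(6c_\kappa R^2)\rfloor$ and $(D,\eta,B)=(s,s,1)$. If $m\ge1$, repeat the following at most $R$ times.

1. *Budget.* Set $P=R+\lceil D/(\eta Q)\rceil$, $K=PQ$ and $W=7c_\kappa B^2P$. Leave the loop if the sum of the values of $W$ so far, including this one, exceeds $N/2$.
2. *Run.* Start at $x_0$. For $0\le k<K$, form $v_k$, take a proximal step $(z_k,y_k,\mu_k)$ for $(x_k,v_k,\eta)$, and set $x_{k+1}=x_k+z_k$. Let $\bar\mu$ be the average of the $\mu_k$.
3. *Decrease test.* Let $\widehat f$ average $F$ over one fresh batch of size $m$. For $0\le e<P$, let $\bar g_e$ average $\lceil m/P\rceil$ fresh gradients at $x_{eQ}$. Compute
$$\widehat A_0=\frac{(\widehat f+r)(x_0)-(\widehat f+r)(x_K)}{K\eta},\qquad \widehat A_1=\frac1{K\eta}\sum_{e<P}\langle\bar g_e-a_{eQ},\,x_{(e+1)Q}-x_{eQ}\rangle.$$
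4. *Audit.* Draw $R$ indices independently and uniformly from $\{k:\mu_k\le2\bar\mu\}$. For each draw $k$, compute $g=\operatorname{Est}_m[G(x_{\bar k},\xi)]$, $g'=\operatorname{Est}_m[G(y_k,\xi)]$ and
$$\widehat\alpha=\|g-a_k\|_*,\qquad\widehat\beta=\|g'-g-w_k\|_*.$$
Record $y_k$ with the estimated residual $2\mu_k+\widehat\alpha+\widehat\beta$.
5. *Update.* With averages taken over the $R$ draws, put
$$S_D=4\widehat A_0,\qquad S_B=4\widehat A_1+\operatorname{avg}\widehat\alpha,\qquad S_\eta=4(\bar\mu-\widehat A_0-\widehat A_1)+\operatorname{avg}\widehat\beta.$$
Double $D$, double $B$ or halve $\eta$, according to which score is largest. Break ties arbitrarily.

*Output:* the recorded point with the smallest estimated residual, or $x_0$ if there is none.

As in an Armijo test, $S_\eta$ compares predicted decrease with sampled decrease. Subtracting $\widehat A_1$ removes the part of the shortfall caused by too small a batch.

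### 3.1 Well-definedness and convergence rate

**Proposition 1 (Budget and scores).** *Under Assumptions 1 and 2, RPL-MB makes at most $N$ oracle calls. If $m\ge1$, there are random variables $Z\ge1$ and $V\ge0$, with $\mathbb EZ^2\le19^2$ and $\mathbb EV^2\le4R^2\sigma^2/m$, such that in every trial*

$$S_D\le6Z\frac\Delta D+10V,\qquad S_B\le6Z\frac\sigma B+10V,\qquad S_\eta\le6ZL\eta+10V.\tag{6}$$

*At every recorded point, $\operatorname{dist}_*(0,\partial\Phi)$ exceeds the estimated residual by at most $V$.*

For $j\in\{1,2\}$, define

$$\mathcal N_j(\varepsilon):=\kappa\Big(1+\frac\Delta{s\varepsilon}\Big)\Big(1+\frac{sL}\varepsilon\Big)\Big(1+\frac\sigma\varepsilon\Big)^j+\Gamma\log^4\Gamma,\qquad\Gamma:=\kappa\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big).$$

**Theorem 1 (Minibatch complexity).** *There is an absolute constant $C$ such that, under Assumptions 1 and 2, the output of RPL-MB is $\varepsilon$-stationary whenever $N\ge C\mathcal N_2(\varepsilon)$. For $\varepsilon\le\min\{\sigma,sL,\Delta/s\}$, a sufficient budget is*

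$$\mathcal O\Big(\frac{\kappa L\Delta\sigma^2}{\varepsilon^4}+\frac{\kappa\sigma^2}{\varepsilon^2}\log^4\frac{\kappa\sigma}\varepsilon\Big).$$

**Remark 1.** Theorem 1 places no Lipschitz condition on the sampled gradients, and its leading term does not depend on $s$. Selecting an output by validation is a familiar device (Ghadimi & Lan, 2013; Attia & Koren, 2024; Khaled & Jin, 2024). Here validation also decides which parameter to change. The dominant costs of the trials then form a geometric series, so the search adds no logarithm to the leading term.

## 4 Run-Level Proximal Linesearch with Variance Reduction

A median is biased, and its bias could accumulate in the usual SPIDER recursion. We therefore arrange the gradient differences dyadically, following the nested and tree-based estimators of Zhou et al. (2018) and Arora et al. (2023). RPL-VR is Algorithm 1 with $Q=B=2^J$ and with (5) replaced as follows.

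**Algorithm 2: Gradient estimator of RPL-VR**

- If $B$ divides $k$, set $a_k=\operatorname{Est}_{B^2}[G(x_k,\xi)]$ and $w_k=0$.
- Otherwise let $2^j$ be the largest power of two dividing $k$. Set $a_k=a_{\bar k}$ and
$$w_k=w_{k-2^j}+\operatorname{Est}_{m_j}\big[G(x_k,\xi)-G(x_{k-2^j},\xi)\big],\qquad m_j=\big\lceil4^j2^{(J-j)/2}\big\rceil.$$

Write $\alpha_k=\|a_k-\nabla f(x_{\bar k})\|_*$ and $\beta_k=\|w_k-\nabla f(x_k)+\nabla f(x_{\bar k})\|_*$. Let $\mathcal F_{\bar k}$ be the history before sampling begins in the epoch of $k$.

**Proposition 2 (Cost and error of an epoch).** *Under Assumptions 1–3, an epoch of RPL-VR uses at most $6c_\kappa B^2$ calls, and*

$$\mathbb E[\alpha_k^2\mid\mathcal F_{\bar k}]\le(\sigma/B)^2,\qquad\mathbb E[\beta_k^2\mid\mathcal F_{\bar k}]\le(6L\eta)^2.\tag{7}$$

*Moreover, Proposition 1 holds for RPL-VR.*

**Theorem 2 (Variance-reduced complexity).** *There is an absolute constant $C$ such that, under Assumptions 1–3, the output of RPL-VR is $\varepsilon$-stationary whenever $N\ge C\mathcal N_1(\varepsilon)$. For $\varepsilon\le\min\{\sigma,sL,\Delta/s\}$, a sufficient budget is*

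$$\mathcal O\Big(\frac{\kappa L\Delta\sigma}{\varepsilon^3}+\frac{\kappa\sigma^2}{\varepsilon^2}\log^4\frac{\kappa\sigma}\varepsilon\Big).$$

## 5 Matching Lower Bounds

In this section an algorithm may be randomized and may know all problem constants.

**Theorem 3 (The factor $\kappa$ is necessary).** *There are absolute constants $C,c>0$ with the following property. Let $1\le p\le2$ and $\Lambda=L\Delta/\varepsilon^2$, and suppose that*

$$\Lambda\ge C,\qquad C\sqrt{\log\Lambda}\le\sigma/\varepsilon\le\Lambda/C,\qquad d\ge\Lambda^C.\tag{8}$$

*(a) For every algorithm making at most $c\kappa L\Delta\sigma^2/\varepsilon^4$ calls, there is an instance on $\mathbb R^d$ with $r\equiv0$ on which*

$$\mathbb P\big(\|\nabla f(x_{\rm out})\|_*\ge2\varepsilon\big)\ge\tfrac12.$$

*The instance satisfies Assumptions 1 and 2, and $\|G(x,\xi)-\nabla f(x)\|_*\le\sigma$ for all $x,\xi$.*

*(b) If the algorithm makes at most $c\kappa L\Delta\sigma/\varepsilon^3$ calls, the instance can also be chosen with $\|G(x,\xi)-G(y,\xi)\|_*\le L\|x-y\|$ for all $x,y,\xi$.*

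In both cases the output is not $\varepsilon$-stationary. Comparison with Theorems 1 and 2 gives the following.

**Corollary 1 (Minimax complexity).** *Suppose that (8) holds and $(\sigma/\varepsilon)\log^4(\kappa\sigma/\varepsilon)\le\Lambda$. With absolute implied constants, the minimax number of oracle calls is*

$$\Theta\Big(\frac{\kappa L\Delta\sigma^2}{\varepsilon^4}\Big)\ \text{ under Assumptions 1–2},\qquad\Theta\Big(\frac{\kappa L\Delta\sigma}{\varepsilon^3}\Big)\ \text{ under Assumptions 1–3}.$$

*The second order is also minimax for $L$-smooth samples with $\mathbb E\|G-\nabla f\|_*^2\le\sigma^2$. RPL attains these orders for every $s\in[\varepsilon/L,\Delta/\varepsilon]$.*

The construction uses a chain of the kind introduced by Carmon et al. (2020), with a smooth noise gate as in Arjevani et al. (2023). Each link is hidden in weakly biased signs, an idea we take from Peng et al. (2026).

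The new difficulty is to make each link cost $\kappa$ times more calls without increasing the noise or the curvature. We build the link in a quotient of $\ell_p$ whose norm is equivalent to $\max\{\|y\|_\infty,\|y\|_2/\sqrt\kappa\}$. In the dual norm, a single noisy coordinate has size one, whereas a dense signal has about $\sqrt\kappa$ times its Euclidean size. Coordinatewise saturation followed by a radial cutoff keeps every sample smooth in this norm and creates no spurious stationary points.

## 6 Geometry Specializations and Inexact Computation

### 6.1 Euclidean and $\ell_1/\ell_\infty$ geometries

For $p=2$, we have $\kappa=2$ and $\nu^2$ is the total variance. For $p=1$, we have $\kappa=2+\log d$ and $\nu^2$ is the largest coordinate variance. The steps can then be taken in $\ell_1$ itself.

To see the effect of the weaker noise condition, let $p=1$, let $f$ be $1$-smooth, and take $F(x,\xi)=f(x)+\sum_i\xi_i\sin x_i$, with centered $\xi_i$ of unit variance. Assumptions 1 and 3 hold with $L=\sigma=1$.

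- If $\xi$ is standard Gaussian, there is no almost sure smoothness bound, and $\mathbb E\|\xi\|_\infty^2$ has order $\log d$.
- If $\xi$ is uniform on $\{\pm\sqrt d\,e_i\}$, then $\mathbb E\|\xi\|_\infty^2=d$.

The tuned variance-reduced bound of Xie et al. (2025) has dimension factors at least $(\log d)^{3/2}$ and $\sqrt d\log d$ in these two cases. Theorem 2 gives $\log d$ in both.

### 6.2 Exact and inexact proximal computation

For $r\equiv0$, take $y=x$ and let $z$ minimize $\langle g,z\rangle$ over $\|z\|\le\eta$. This costs $\mathcal O(d)$ operations. For convex $r$, backtracking on the squared-norm subproblem of Anonymous (2026) is enough.

**Proposition 3 (Steps by backtracking).** *Let $r$ be convex and $\omega>0$. Let $z(t)$ minimize $\langle g,z\rangle+r(x+z)+\|z\|^2/(2t)$. Halve $t$, starting from $\eta/\omega$, until $\|z(t)\|\le\eta$. This terminates, and $z=z(t)$, $y=x+z$ satisfy (4) with $2\mu+\omega$ in place of $2\mu$. With such steps, the budgets of Theorems 1 and 2 give $(\varepsilon+\omega)$-stationarity.*

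The tolerance $\omega$ affects only deterministic work.

## 7 Conclusion

In the regime of Corollary 1, $\ell_p$ geometry multiplies both the $\varepsilon^{-4}$ and the $\varepsilon^{-3}$ complexity by $\Theta(\min\{p^*,\log d\})$. A linesearch over runs attains these orders without problem constants. The results concern oracle calls: the numerical constants are large, and a step for nonconvex $r$ may be expensive to compute. We do not determine the sharp factor in dimensions below the threshold in (8).

## A Proofs for RPL

We write $\|Y\|_{L^2}=(\mathbb EY^2)^{1/2}$ for scalar $Y$.

### A.1 Estimation and proximal steps

**Lemma 1.** *Inequality (3) holds.*

*Proof.* Put $a=\lceil\kappa\rceil$, $\sigma_i^2=\operatorname{Var}Y_i$ and $\tau_i=2\sigma_i/\sqrt{60m}$. Let $e$ be the estimation error. If $|e_i|>\tau$, at least $a$ of the averages err by more than $\tau$ in coordinate $i$. Chebyshev's inequality and independence of the groups give

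$$\mathbb P(|e_i|>\tau)\le\binom{2a-1}{a}\Big(\frac{\sigma_i^2}{60m\tau^2}\Big)^a\le(\tau_i/\tau)^{2a}.$$

Integrating, $\mathbb E|e_i|^\kappa\le\tau_i^\kappa(1+\kappa/(2a-\kappa))\le2\tau_i^\kappa$. Since $2\le\kappa\le p^*$,

$$\mathbb E\|e\|_*^2\le(\mathbb E\|e\|_\kappa^\kappa)^{2/\kappa}\le\frac{8\|(\sigma_i)\|_\kappa^2}{60m}.$$

Either $\kappa=p^*$ or $d^{1/\kappa}\le\mathrm e$. In both cases $\|(\sigma_i)\|_\kappa\le\mathrm e\,\nu(Y)$. Finally, $8\mathrm e^2<60$. ∎

**Lemma 2.** *A proximal step satisfying (4) exists for every proper lower semicontinuous $r$.*

*Proof.* Let $z$ minimize $q(u)=\langle g,u\rangle+r(x+u)-r(x)$ over $\|u\|\le\eta$. Then $\mu=-q(z)/\eta\ge0$. If $\mu=0$, zero is a local minimizer of $q$, and we take $y=x$.

Otherwise we use the penalization from Ekeland's principle. Let $u$ minimize $q(u)+2\mu\|u\|$ over the same ball. Comparison with zero gives $2\mu\|u\|\le-q(u)\le\mu\eta$, so $u$ is interior. Fermat's rule and the sum rule with a Lipschitz summand (Rockafellar & Wets, 1998, 10.1 and 10.10) give

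$$0\in g+\partial r(x+u)+2\mu\,\partial\|\cdot\|(u).$$

Take $y=x+u$. ∎

### A.2 The dyadic estimator

*Proof of the cost bound and (7) in Proposition 2.* The bound on $\alpha_k$ is (3).

Unrolling the definition writes $w_k$ as a sum of difference estimates with distinct levels $j<J$. Their targets telescope to $\nabla f(x_k)-\nabla f(x_{\bar k})$. The two endpoints at level $j$ are within distance $2^j\eta$ and are fixed before their samples are drawn. By Assumption 3 and (3), that estimate has conditional root-mean-square error at most

$$2^jL\eta/\sqrt{m_j}\le2^{-(J-j)/4}L\eta.$$

Minkowski's inequality and $\sum_{i\ge1}2^{-i/4}<6$ give the bound on $\beta_k$.

Level $j$ occurs $2^{J-j-1}$ times in an epoch, and each difference takes two calls. The number of calls is therefore

$$c_\kappa B^2+c_\kappa\sum_{j<J}2^{J-j}m_j\le c_\kappa B^2\Big(1+2\sum_{i\ge1}2^{-i/2}\Big)\le6c_\kappa B^2.\qquad∎$$

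The minibatch estimator (5) satisfies the same cost bound and (7), with $\beta_k=0$. The next proof uses only these properties. It therefore covers both methods and completes Proposition 2.

### A.3 Budget and scores

*Proof of Proposition 1.*

**Budget.** A run takes at most $6c_\kappa B^2P$ calls. Its test takes at most $3m+P$, and its audit takes $2Rc_\kappa m$. A trial thus costs at most $W+3Rc_\kappa m$. The total is at most $N/2+3R^2c_\kappa m\le N$.

**Validation errors.** Given the run, $\widehat A_0$ and $\widehat A_1$ have means

$$A_0=\frac{\Phi(x_0)-\Phi(x_K)}{K\eta},\qquad A_1=\frac1{K\eta}\sum_{k<K}\langle\nabla f(x_{\bar k})-a_k,z_k\rangle.$$

Integrate $G$ along the segment from $x_0$ to $x_K$ and use (2) with Minkowski's inequality. This shows that $F(x_K,\xi)-F(x_0,\xi)$ has variance at most $\sigma^2K^2\eta^2$. Hence $\widehat A_0$ has conditional variance at most $\sigma^2/m$. By (2) and independence, the conditional variance of $\widehat A_1$ is at most

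$$\frac{P\sigma^2Q^2\eta^2}{\lceil m/P\rceil K^2\eta^2}\le\frac{\sigma^2}m.$$

Each of the $2R$ audit estimates has mean squared dual-norm error at most $\sigma^2/m$.

Let $V$ be the largest magnitude of all these errors over all trials. Whether a trial is executed is decided by the past, and we assign zero errors to unexecuted trials. Bounding a maximum of squares by their sum gives

$$\mathbb EV^2\le R(2R+2)\sigma^2/m\le4R^2\sigma^2/m.$$

At a recorded point, (4) gives

$$\operatorname{dist}_*(0,\partial\Phi(y_k))\le2\mu_k+\|\nabla f(y_k)-v_k\|_*\le2\mu_k+\widehat\alpha+\widehat\beta+V.\tag{9}$$

**Pathwise score bounds.** Let $\bar\alpha,\bar\beta$ be the averages of $\alpha_k,\beta_k$ over the run. Let $\widetilde\alpha,\widetilde\beta$ be their averages over the audit draws. Smoothness and the definition of $\mu_k$ give

$$\eta\mu_k\le\Phi(x_k)-\Phi(x_{k+1})+\langle\nabla f(x_k)-v_k,z_k\rangle+L\eta^2/2.$$

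Summing yields $\bar\mu-A_0-A_1\le\bar\beta+L\eta/2$. Also $A_1\le\bar\alpha$, and $A_0\le\Delta/D$ because $K\eta\ge D$. Each audit draw satisfies $\widehat\alpha\le\alpha_k+V$ and $\widehat\beta\le\beta_k+L\eta+2V$. Thus

$$S_D\le\frac{4\Delta}D+4V,\qquad S_B\le4\bar\alpha+\widetilde\alpha+5V,\qquad S_\eta\le4\bar\beta+\widetilde\beta+3L\eta+10V.\tag{10}$$

**Uniform control over trials.** Condition on the history before a trial. Let $(\gamma_k,\tau)$ be either $(\alpha_k,\sigma/B)$ or $(\beta_k,6L\eta)$.

By (7), each of the $P\ge R$ epoch averages of $\gamma_k$ has conditional second moment at most $\tau^2$, and hence conditional mean at most $\tau$. Subtracting these means leaves martingale differences, so

$$\|(\bar\gamma-\tau)_+\|_{L^2}\le\tau/\sqrt R.$$

Since $\mu_k\ge0$, the audit set contains at least $K/2$ indices. Given the run, the value of $\gamma_k$ at an audit draw therefore has mean at most $2\bar\gamma$ and second moment at most $(2/K)\sum_k\gamma_k^2$. It follows that

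$$\|(\widetilde\gamma-2\bar\gamma)_+\|_{L^2}\le\tau\sqrt{2/R}.$$

Put $U=[6(\bar\gamma-\tau)_++(\widetilde\gamma-2\bar\gamma)_+]/\tau$. Then $4\bar\gamma+\widetilde\gamma\le(6+U)\tau$ and $\mathbb EU^2\le64/R$.

There are $2R$ such variables, counting those of unexecuted trials as zero. Set $Z=7+\max U$. Then $\|Z\|_{L^2}\le7+\sqrt{128}<19$, and (10) implies (6). ∎

### A.4 Oracle complexity

*Proof of Theorems 1 and 2.* Let $j=2$ for RPL-MB and $j=1$ for RPL-VR. The quantity

$$\Pi:=\frac{DB^2}{\eta Q}=\frac{DB^j}\eta$$

starts at $1$ and at least doubles at every update. Put $\varepsilon'=\varepsilon/700$ and

$$B_*=1+\frac{2\sigma}{\varepsilon'},\qquad\Pi_*=\Big(1+\frac{2\Delta}{s\varepsilon'}\Big)\Big(1+\frac{2sL}{\varepsilon'}\Big)B_*^j.$$

Since $\Gamma\ge2$, the condition $N\ge C\Gamma\log^4\Gamma$ makes $N/(R^4\Gamma)$ exceed any prescribed constant once $C$ is large enough. Thus $N\ge C\mathcal N_j(\varepsilon)$ ensures

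$$m\ge1,\qquad\|V\|_{L^2}\le\varepsilon/62,\qquad14c_\kappa(R^2B_*^2+\Pi_*)\le N/2.\tag{11}$$

Let $\widehat\rho$ be the smallest estimated residual, with $\widehat\rho=\infty$ if nothing is recorded. We claim that, almost surely,

$$\widehat\rho\le18Z\varepsilon'+30V.\tag{12}$$

Suppose this fails. Audited indices have $\mu_k\le2\bar\mu$, so in every trial

$$S_D+S_B+S_\eta=4\bar\mu+\operatorname{avg}(\widehat\alpha+\widehat\beta)\ge\widehat\rho.$$

The largest score therefore exceeds $6Z\varepsilon'+10V$. By (6), $D$ is doubled only when $D<\Delta/\varepsilon'$, $B$ is doubled only when $B<\sigma/\varepsilon'$, and $\eta$ is halved only when $\eta>\varepsilon'/L$. Every state reached, including the one after the last update, has $B\le B_*$ and $\Pi\le\Pi_*$.

The loop cannot complete $R$ trials, since this would give $\Pi\ge2^R\ge N>\Pi_*$. It cannot stop in Step 1 either, because over at most $R$ states

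$$\sum W\le7c_\kappa\sum\big((R+1)B^2+\Pi\big)\le14c_\kappa(R^2B_*^2+\Pi_*)\le N/2.$$

This contradiction proves (12). Combining (9), (11) and (12),

$$\big\|\operatorname{dist}_*(0,\partial\Phi(x_{\rm out}))\big\|_{L^2}\le18\cdot19\,\varepsilon'+31\|V\|_{L^2}\le\varepsilon.\qquad∎$$

## B Proofs for the Lower Bounds

Notation introduced in this appendix is local to it, and every $O(\cdot)$ hides an absolute constant. Fix integers $n\ge2$ and $T\ge1$. Put

$$k=\min\{p^*,n\},\qquad\alpha=\sqrt{k/n},\qquad|y|=\max\{\|y\|_\infty,\|y\|_2/\sqrt k\}\quad(y\in\mathbb R^n).$$

### B.1 A quotient of $\ell_p$

Define $E:\mathbb R^n\to\mathbb R^{2^n}$ by $(Eg)_\theta=2^{-n/p^*}\langle\theta,g\rangle$ for $\theta\in\{\pm1\}^n$. The next lemma is a form of the known moment estimate for Rademacher sums (Montgomery-Smith, 1990; Hitczenko, 1993).

**Lemma 3.** *We have $|E^\top x|\le\|x\|_p$ for all $x$, and $\|Eg\|_{p^*}\ge|\langle g,h\rangle|/\mathrm e$ whenever $|h|\le1$.*

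*Proof.* The number $\|Eg\|_{p^*}$ is the $L^{p^*}$ norm of $\langle\theta,g\rangle$ for uniform $\theta$. It is at most $\|g\|_1\le\sqrt n\|g\|_2$. For finite $p^*$, Khintchine's inequality also bounds it by $\sqrt{p^*-1}\,\|g\|_2$. So it is at most $\min\{\|g\|_1,\sqrt k\|g\|_2\}$, and duality gives the first claim.

For the second, let $W=\prod_i(1+\theta_ih_i)\ge0$. Then $\mathbb EW=1$, $\mathbb EW^2\le\mathrm e^k$ and $\mathbb E[W\langle\theta,g\rangle]=\langle g,h\rangle$. Hölder's inequality gives $\mathbb EW^p\le(\mathbb EW)^{2-p}(\mathbb EW^2)^{p-1}$, so $\|W\|_{L^p}\le\mathrm e^{k/p^*}\le\mathrm e$. A second use of Hölder's inequality finishes the proof. ∎

### B.2 The instance

Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\ell=\sup\psi'$, and define

$$\varphi(a)=\int_0^a\psi(3-|v|)\,dv,\qquad\Psi(a)=\psi(2a-1),\qquad M=4(1+12\ell)(1+4\ell)+1.$$

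The function $\varphi$ is smooth and odd, and equals the identity on $[-2,2]$. It satisfies $0\le\varphi'\le1$ and $|\varphi(a)|\le\min\{|a|,3\}$. We apply it to vectors coordinatewise. For $y\in\mathbb R^n$ and $u\in\{\pm1\}^n$, put

$$w(y)=\frac{\|\varphi(y)\|_2^2}k,\qquad\chi(y)=\psi\Big(2-\frac{w(y)}{M^2}\Big),\qquad\rho(y)=\chi(y)\varphi(y),\qquad\zeta_u(y)=\frac{\langle u,\rho(y)\rangle}{\sqrt{kn}}.$$

In particular, $\|\rho(y)\|_2^2\le2M^2k$.

Choose hidden vectors $u_1,\dots,u_T\in\{\pm1\}^n$. For $x=(x_1,\dots,x_T)$ with blocks in $\mathbb R^{2^n}$, write $y_t=E^\top x_t$, $z_t=\zeta_{u_t}(y_t)$ and $z_0=1$. Define

$$H(z)=-\sum_{t=1}^T\Psi(z_{t-1})\big(3+\varphi(z_t)\big),\qquad\bar f(x)=H(z)+\frac1{8k}\sum_{t=1}^T\|y_t\|_2^2,$$

$$\gamma_t(z)=\Psi(z_{t-1})\,\psi\Big(1-\sum_{j=t}^T\psi(4z_j-1)^2\Big).$$

Since $-6T\le H\le0$, we have $\bar f(0)-\inf\bar f\le6T$.

Let $0<\delta\le\alpha$ and $b=\delta/\alpha$. A sample $\xi$ consists of $T$ independent pairs $(I_t,S_t)\in\{1,\dots,n\}\times\{\pm1\}$, with

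$$\mathbb P(I_t=i,\ S_t=v)=\frac{1+b\,v\,u_{t,i}}{2n}.$$

The sampled function is

$$\bar F(x,\xi)=\delta\bar f(x)-\sum_{t=1}^T\gamma_t(z)\big(S_t\rho_{I_t}(y_t)-\delta z_t\big).\tag{13}$$

We have $\mathbb E[S_t\rho_{I_t}(y_t)]=(b/n)\langle u_t,\rho(y_t)\rangle=\delta z_t$, so $\mathbb E\bar F=\delta\bar f$. The sample space is finite, so the gradients are unbiased as well.

### B.3 Smoothness and nonstationarity

**Lemma 4.** *We have $|D\zeta_u(y)[h]|\le(1+4\ell)|h|$. There is an absolute constant $C_0\ge1$ such that $\nabla\bar f$ and every $\nabla\bar F(\cdot,\xi)$ are $C_0$-Lipschitz from $\ell_p$ to $\ell_{p^*}$, and $\|\nabla\bar F-\delta\nabla\bar f\|_*\le C_0$ everywhere.*

*Proof.* **One block.** Let $|h|\le1$. By Cauchy–Schwarz, $|Dw[h]|\le2\sqrt w$. Also

$$D^2w[h,h]=\frac2k\sum_i(\varphi'^2+\varphi\varphi'')(y_i)\,h_i^2=O(1).$$

The support of $\chi$ lies in $\{w\le2M^2\}$. Hence $|D\chi[h]|\le2\sqrt2\,\ell/M$ and $D^2\chi[h,h]=O(1)$.

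The function $\zeta^0=\langle u,\varphi(y)\rangle/\sqrt{kn}$ satisfies

$$|\zeta^0|\le\sqrt w,\qquad|D\zeta^0[h]|\le1,\qquad D^2\zeta^0[h,h]=O(k/\sqrt{kn})=O(1).$$

The product rule for $\zeta_u=\chi\zeta^0$ proves the first claim. It also shows that $\zeta_u$ and each $\rho_i=\chi\varphi(y_i)$ are $O(1)$, together with their first and second derivatives along $h$. For $\rho_i$ this uses $|h_i|\le1$.

**The chain.** Take a direction $v=(v_t)$ with $\|v\|_p\le1$, and put $h_t=E^\top v_t$. By Lemma 3 and $p\le2$, we have $\sum_t|h_t|^2\le1$. Therefore

$$\sum_t(Dz_t[v])^2=O(1),\qquad\sum_t|D^2z_t[v,v]|=O(1).\tag{14}$$

The partial derivatives of $H$ are $O(1)$, and its Hessian is tridiagonal with entries $O(1)$. The quadratic term of $\bar f$ has second derivative at most $1/4$ along $v$. So (14) gives $D^2\bar f[v,v]=O(1)$.

**The noise.** At a given point, let $t$ be the largest index in $\{1,\dots,T\}$ with $z_{t-1}>1/2$. For $t'>t$, the first factor of $\gamma_{t'}$ vanishes there with all its derivatives. For $t'<t$, the second factor does, because its sum contains a term equal to $1$. Only the $t$th summand of (13) contributes derivatives at this point.

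Let $\Sigma=\sum_{j\ge t}\psi(4z_j-1)^2$. Where $\Sigma>1$, the gate $\gamma_t$ vanishes locally. Where $\Sigma\le1$, we have $\|\nabla_z\Sigma\|_2\le8\ell$, and $\nabla_z^2\Sigma$ is diagonal with entries $O(1)$. Thus $\gamma_t$ has gradient and Hessian of Euclidean operator norm $O(1)$ in $z$. By (14) and the one-block bounds, $\bar F-\delta\bar f$ has first and second derivatives $O(1)$ along $v$.

Finally, by polarization, a symmetric bilinear form with $|\mathcal B(v,v)|\le A\|v\|^2$ has norm at most $2A$. This gives the Lipschitz bounds. ∎

**Lemma 5.** *If $z_T<1$, then $\|\nabla\bar f(x)\|_*\ge1/(8\mathrm e)$.*

*Proof.* Let $t$ be the first index with $z_t<1$, so that $\Psi(z_{t-1})=1$. Write $y=y_t$ and $u=u_t$. The $t$th block of $\nabla\bar f$ is $Eg$, where

$$g=\frac y{4k}-A\,\nabla\zeta_u(y),\qquad A=\varphi'(z_t)+\Psi'(z_t)\big(3+\varphi(z_{t+1})\big).$$

The last product is omitted if $t=T$. We have $0\le A\le1+12\ell$, and $A\ge1$ if $z_t\ge-2$. By Lemma 3, it suffices to find $h$ with $|h|\le1$ and $|\langle g,h\rangle|\ge1/8$.

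*Case $w(y)\ge M^2$.* Take $h=\varphi(y)/\sqrt{w(y)}$. Then $|h|\le1$, since $M\ge3$. Using $y_i\varphi(y_i)\ge\varphi(y_i)^2$ and Lemma 4,

$$\langle g,h\rangle\ge M/4-(1+12\ell)(1+4\ell)=1/4.$$

*Case $w(y)<M^2$.* Here $\chi=1$ near $y$. With $a_i=u_iy_i$, we have $z_t=(\alpha n)^{-1}\sum_i\varphi(a_i)$. Let $\mathcal I=\{i:a_i\le2\alpha\}$, and set $h_i=\alpha u_i$ on $\mathcal I$ and $h_i=0$ elsewhere. Then $|h|\le1$ and

$$\langle g,h\rangle=\frac1n\sum_{i\in\mathcal I}\Big(\frac{a_i}{4\alpha}-A\varphi'(a_i)\Big).\tag{15}$$

On $\mathcal I$ we have $a_i\le\varphi(a_i)$, and off $\mathcal I$ we have $\varphi(a_i)\ge2\alpha$. Dropping the nonpositive terms $-A\varphi'(a_i)$ gives

$$\langle g,h\rangle\le\frac14\Big(z_t-2\Big(1-\frac{\#\mathcal I}n\Big)\Big).$$

This is at most $-1/8$ if $z_t<-2$ or $\#\mathcal I\le n/4$.

Otherwise $A\ge1$ and $\#\mathcal I>n/4$. Every summand in (15) is then at most $-1/2$: either $a_i<-2\alpha$, or $|a_i|\le2\alpha$ and $\varphi'(a_i)=1$. Again $\langle g,h\rangle\le-1/8$. ∎

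### B.4 The cost of each link

Put $c_0=1/(128M^2)$ and $N_0=\lfloor c_0k/\delta^2\rfloor$. Then $N_0b^2\le c_0n$.

**Lemma 6.** *Let $u_1,\dots,u_T$ be independent and uniform. For any algorithm making fewer than $TN_0$ calls to $\bar F$, the output has $z_T<1$ with probability at least $1-2T^2N_0\,\mathrm e^{-c_0n/2}$.*

*Proof.* **One link.** Let $u$ be uniform, and let $y$ be any function of $N_0$ pairs $(I,S)$ drawn independently given $u$. Let $\mathbb P_0$ be the law under which the pairs are uniform and independent of $u$. Since $\|\rho\|_2^2\le2M^2k$, Hoeffding's inequality gives

$$\mathbb P_0(|\zeta_u(y)|\ge1/4)\le2\mathrm e^{-n/(64M^2)}=2\mathrm e^{-2c_0n}.$$

The true law has density $\prod(1+bSu_I)$ with respect to $\mathbb P_0$. The second moment of this density is $(1+b^2)^{N_0}\le\mathrm e^{c_0n}$. By Cauchy–Schwarz,

$$\mathbb P(|\zeta_u(y)|\ge1/4)\le2\mathrm e^{-c_0n/2}.\tag{16}$$

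**Truncated oracles.** Let $\bar F^{(t)}$ be formula (13), including $\bar f$, with $z_t,\dots,z_T$ replaced by zero. It involves only $u_1,\dots,u_{t-1}$ and the first $t$ pairs of the sample. We claim that $\bar F=\bar F^{(t)}$ on the open set

$$\mathcal U_t=\{x:|z_j|<1/4\text{ for all }j\ge t\}.$$

On this set, the chain and noise terms with index above $t$ vanish. The variables $z_j$ with $j\ge t$ contribute nothing to the sums in the gates. The two terms with index $t$ add up to

$$-\Psi(z_{t-1})\big[\delta(3+z_t)+S_t\rho_{I_t}(y_t)-\delta z_t\big]=-\Psi(z_{t-1})\big[3\delta+S_t\rho_{I_t}(y_t)\big].$$

This proves the claim. Since $\mathcal U_t$ is open, the gradients agree there too.

**Simulation.** Pad the algorithm so that it produces exactly $TN_0$ points, the last being its output. Divide them into $T$ consecutive phases of $N_0$ points. Simulate the algorithm by answering the calls of phase $t$ with $\bar F^{(t)}$.

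Consider a point of phase $t$ in this simulation. For $j>t$, it is independent of $u_j$, so (16) applies to $z_j$.

For $j=t$, condition on the algorithm's randomness, on the other hidden vectors, and on all sample pairs with index other than $t$. The pairs with index $t$ are unread before phase $t$, and each call of that phase reads at most one of them. Given $u_t$, these pairs are i.i.d. We may therefore assign them from an i.i.d. list in order of first access, without changing the joint law of $u_t$ and the transcript. The point is then a function of the first $N_0$ entries of the list, and (16) applies again. This argument allows arbitrary reuse of samples.

By a union bound, with the stated probability every point of every phase $t$ lies in $\mathcal U_t$. On that event the real and simulated executions coincide, by induction on the calls. The output then lies in $\mathcal U_T$. ∎

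### B.5 Scaling

*Proof of Theorem 3.* Set $\delta=16\mathrm eC_0\varepsilon/\sigma$. Let $\lambda=\delta\sigma/L$ for part (a) and $\lambda=\sigma/L$ for part (b). Choose

$$T=\Big\lfloor\frac\Delta{96\mathrm e\,\varepsilon\lambda}\Big\rfloor,\qquad n_0=\Big\lceil\frac{20\log\Lambda}{c_0}\Big\rceil,\qquad n=\max\{n_0,\lceil\kappa/2\rceil\}.$$

For a sufficiently large absolute constant $C$ in (8), the following hold.

- We have $1\le T\le\Lambda$, $\ 1/\delta\le\Lambda$, $\ k\ge\kappa/2$ and $N_0\ge2$.
- If $n>n_0$, then $n\le\kappa\le p^*$ and $k=n$. So $n/k\le n_0$ in all cases, and $b^2\le\delta^2n_0\le1$. Thus $\delta\le\alpha$, as required.
- The construction uses $T2^n\le\Lambda\max\{2\Lambda^{20/c_0},4\sqrt d\}\le d$ coordinates. We let it ignore the remaining ones.
- The failure probability in Lemma 6 is at most $2\Lambda^4c_0n\,\mathrm e^{-c_0n/2}\le4\Lambda^4\mathrm e^{-c_0n/4}\le4/\Lambda\le1/2$.

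Take the origin as the initial point, and define

$$F(x,\xi)=\frac{\sigma\lambda}{C_0}\,\bar F(x/\lambda,\xi).$$

By Lemma 4, the gradient noise is at most $\sigma$, the population gradient is $(\delta\sigma/\lambda)$-Lipschitz, and each sampled gradient is $(\sigma/\lambda)$-Lipschitz. These are the required bounds in both parts. The initial gap is at most

$$6T\delta\sigma\lambda/C_0=96\mathrm e\,T\varepsilon\lambda\le\Delta.$$

By Lemmas 5 and 6, an algorithm with fewer than $TN_0$ calls has

$$\|\nabla f(x_{\rm out})\|_*\ge\frac{\sigma\delta}{8\mathrm eC_0}=2\varepsilon$$

with probability at least $1/2$, on average over the hidden vectors. The same therefore holds for some fixed choice of them.

Finally, $TN_0$ is at least an absolute positive multiple of $\frac\Delta{\varepsilon\lambda}\cdot\frac{\kappa\sigma^2}{\varepsilon^2}$. Substituting the two values of $\lambda$ gives the two bounds. ∎

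## C Proofs for Inexact Proximal Steps

*Proof of Proposition 3.* The convex function $q(z)=\langle g,z\rangle+r(x+z)-r(x)$ has an affine minorant. Hence $z(t)$ exists, and comparison with $z=0$ shows that $z(t)\to0$ as $t\downarrow0$. The search terminates.

Let $t$ be the accepted value, $z=z(t)$ and $a=\|z\|$. Optimality gives $v\in\partial q(z)=g+\partial r(x+z)$ with $\|v\|_*=a/t$ and $\langle v,z\rangle=-a^2/t$. By convexity, $\eta\mu=-q(z)\ge a^2/t$.

If the first trial is accepted, then $\|v\|_*\le\omega$. Otherwise $b:=\|z(2t)\|>\eta\ge a$. We use the path comparison of Anonymous (2026, Lemma 2), whose argument also covers $p=1$. Monotonicity of $\partial q$ at $z(t)$ and $z(2t)$, with Hölder's inequality, gives $2a^2+b^2\le3ab$. Thus $(2a-b)(a-b)\le0$, so $a\ge b/2>\eta/2$. Consequently

$$\|v\|_*=a/t\le\eta\mu/a\le2\mu.$$

In Appendix A, the residual condition in (4) is used only in (9). That bound gains the term $\omega$, and the final root-mean-square residual is at most $\varepsilon+\omega$. ∎
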